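# Order of the susceptibility in the band Sherrington–Kirkpatrick model up to the mean-field critical temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the zero-field Gaussian Ising spin glass on a torus with $N$ sites in dimension $d\le 3$, in which each spin interacts with all spins within distance $W\geq 2$. For every inverse temperature $\beta$ up to and including the mean-field critical value $1$, we show that the spin glass susceptibility is of order
$$\big(1-\beta^2+W^{-2d/(6-d)}+N^{-1/3}\big)^{-1},$$
uniformly in all parameters. This establishes, on the high temperature side, the Ginzburg criterion associated with the predicted upper critical dimension six. At $\beta=1$, the second moment of the overlap has the Sherrington–Kirkpatrick order $N^{-2/3}$ if and only if $W\gtrsim n^{1-d/6}$, where $n$ is the side of the torus.

## 1 Introduction

The critical point $\beta=1$ of the Sherrington–Kirkpatrick (SK) model is by now well understood. Above the critical temperature, the basic results go back to Aizenman, Lebowitz and Ruelle [2]. Talagrand [18, Chapter 11] showed that the high temperature behavior of the overlap $R$ persists while $1-\beta^2\gg N^{-1/3}$, and conjectured that $\mathbb E\langle R^2\rangle\asymp N^{-2/3}$ at $\beta=1$. Du and Huang proved this, together with the asymptotics $\frac16\log N+O(1)$ for the variance of the free energy [7]. They later identified the limiting overlap distribution [8].

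Collins-Woodfin and Le [5], extending Chen and Lam [4], studied the critical point when the variance of a coupling depends on the species of its two spins. They assume a positive semi-definite variance profile and a fixed number of species. Their key overlap estimate is proportional to the rank of the profile and diverges at the critical point. It is natural to ask what happens when the rank grows with $N$, so that the profile can carry a geometry. We answer this for the standard finite-range profile, which is indefinite.

**Definition 1.1** (Band SK model). Let $W\ge2$ and $n\ge 2W+1$ be integers. Let $\mathbb T=(\mathbb Z/n\mathbb Z)^d$ and $N=n^d$, and let $|x|$ be the sup-norm distance from $x$ to $0$. Set
$$S(x)=\frac{\mathbf 1\{0<|x|\le W\}}{(2W+1)^d-1},\qquad H(\sigma)=\sum_{\{x,y\}}\sqrt{S(x-y)}\,g_{xy}\sigma_x\sigma_y ,\qquad \sigma\in\{-1,1\}^{\mathbb T}.$$
The sum is over unordered pairs, and the $g_{xy}$ are independent standard Gaussians. We write $\langle\cdot\rangle$ for the Gibbs average with weights $e^{\beta H}$, and also for its products over replicas.

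The case $n=2W+1$ is the SK model. For $n\gg W$ this is the Kac, or spread-out Edwards–Anderson, spin glass. In our normalization the mean-field critical point is $\beta=1$. With $R=N^{-1}\sum_x\sigma^1_x\sigma^2_x$, the *spin glass susceptibility* is
$$\chi=\sum_{x\in\mathbb T}\mathbb E\langle\sigma_0\sigma_x\rangle^2=N\,\mathbb E\langle R^2\rangle .$$

Mean-field theory gives $\chi=1/(1-\beta^2)$. The cubic replica field theory of Harris, Lubensky and Chen [12] has upper critical dimension six. In low dimensions, its Ginzburg criterion predicts that the mean-field formula fails when $1-\beta^2$ reaches order $W^{-2d/(6-d)}$.

The rigorous results that we know of concern other regimes. Fröhlich and Zegarliński [11] bound correlations at sufficiently high temperature, and Pei [16, Proposition 5.1] gives a susceptibility bound there that is uniform in the degree. Franz and Toninelli [10] prove convergence of the free energy as $W\to\infty$ at fixed temperature. The limit of large dimension is treated in [19], where spin-flip symmetry is also used to control overlap fluctuations. To our knowledge, the order of $\chi$ at $\beta=1$ was known only for the SK model.

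Throughout, we write
$$\tau=1-\beta^2,\qquad \tau_*=W^{-2d/(6-d)}+N^{-1/3}.$$

**Theorem 1.2.** *Let $d\in\{1,2,3\}$. There are absolute constants $c,C>0$ such that the following statements hold for all $W\geq 2$ and $n\ge 2W+1$.*

1. *For every $0\le\beta\le1$,*
$$\frac{c}{\tau+\tau_*}\le\chi\le\frac{C}{\tau+\tau_*}.$$
2. *For $\frac12\le\beta^2<1$,*
$$0\le 1-\tau\chi\le C\,(\tau_*/\tau)^{1/4}.$$

Thus $\tau\chi\to1$ if $\tau/\tau_*\to\infty$, and $\tau\chi\to0$ if $\tau/\tau_*\to0$. At $\beta=1$ we obtain
$$\chi\asymp\min\big\{N^{1/3},\,W^{2d/(6-d)}\big\}.$$
In large volume, the susceptibility at the mean-field critical temperature is therefore finite, of order $W^{2/5}$, $W$ and $W^2$ in dimensions one, two and three.

The SK scaling $\mathbb E\langle R^2\rangle\asymp N^{-2/3}$ holds exactly when $W\gtrsim n^{1-d/6}$. The same threshold governs the spectral edge of random band matrices; see Sodin [17] for $d=1$ and Liu and Zou [14] for $d<4$. Taking $n=2W+1$ recovers the second moment estimate of [7], without a comparison with the spherical model.

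### 1.1 Proof set-up

Let $t=\beta^2$ and $A=tS$. We regard $A$ both as the matrix $A_{xy}=A(x-y)$ and as a convolution operator. The couplings $J_{xy}=\sqrt{A_{xy}}\,g_{xy}$ have variance $A_{xy}$. Define
$$\Gamma_{xy}=\langle\sigma_x\sigma_y\rangle,\qquad G(x)=\mathbb E\Gamma_{x0}^2,\qquad \kappa=\delta_0+AG-G .$$
The function $\kappa$ measures the failure of the mean-field equation for $G$. For every integer $L\ge1$,
$$\sum_x\kappa(x)=1-\tau\chi,\qquad G=\sum_{j<L}A^j(\delta_0-\kappa)+A^LG. \tag{1.1}$$

The Brascamp–Lieb inequality [3], applied to the couplings at one site, gives $\kappa\ge0$ and hence $\tau\chi\le 1$. Our starting point is to keep the remainder in that inequality. The remainder controls a cubic function of the correlations. It also yields a nonlinear inequality for the information that a set of spins carries about one further spin, in the manner of reconstruction on trees [15]. We solve this inequality for the exterior of a ball and for a sparse random set, the latter playing the role of the ghost field in percolation [1]. Together these estimates give the upper bound.

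For the lower bound, we test $\Gamma_{x0}$ against a sum over self-avoiding paths, as is done in community detection [13]. Moments of this sum are bounded by a diagram expansion in the spirit of [17].

Constants $c,C$ may change from line to line and never depend on $W,n,\beta$ or $L$. With $p_\ell=W^{-d}\ell^{-d/2}+N^{-1}$, we use the random walk bounds
$$S^\ell(x)\le Cp_\ell\,e^{-2|x|/(W\sqrt\ell)},\qquad \sum_xe^{-|x|/(2W\sqrt\ell)}\le C/p_\ell\qquad(\ell\ge1). \tag{1.2}$$
The bound $S^\ell\le Cp_\ell$ follows by Fourier inversion from $|\hat S(k)|\le1-c\min(W^2|k|^2,1)$ and $N^{-1}\sum_k\hat S(k)^2\le Cp_1$. The exponential factor follows by splitting the walk into two halves and applying Hoeffding's inequality. The second bound in (1.2) is a direct summation.

### 1.2 Beyond dimension three and below the critical temperature

The dimension enters the upper bound through the summability of $r^{d/2-2}$ over dyadic $r$. It enters the lower bound through the inequality $p_\ell\le(L/\ell)^{3/2}p_L$ for $\ell\le L$. For $d\ge4$, one expects the shift of the critical point away from $\beta=1$ to be wider than the Ginzburg window, so that a renormalized critical point is needed. We do not treat that case. We also make no claim about $\beta>1$, and in particular none about the existence of a transition at fixed $W$.

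## 2 Proof

The theorem follows from two estimates, in both of which $d\le3$ and $\frac12\le t\le1$.

**Proposition 2.1.** *We have $\chi\le C/\tau_*$.*

**Proposition 2.2.** *For every integer $L\ge1$, with $\gamma=L^3p_L$,*
$$\chi\ge(1-C\gamma^{1/4})\sum_{j<L}t^j .$$

*Proof of Theorem 1.2.* We have $\chi\ge G(0)=1$. Also $\tau\chi\le1$ for all $t\le 1$, by (1.1) and (2.5) below. This settles part 1 for $t<\frac12$. For $t\ge\frac12$, the upper bound follows from Proposition 2.1.

Whenever $L\tau_*\le1$, we have
$$\gamma=\big(LW^{-2d/(6-d)}\big)^{(6-d)/2}+\big(LN^{-1/3}\big)^3\le2(L\tau_*)^{3/2}.$$
Take $L=\lfloor c_1/(\tau+\tau_*)\rfloor$ with $c_1$ a small constant. If $L=0$, the lower bound follows from $\chi\ge1$. Otherwise Proposition 2.2 gives $\chi\ge L/4$.

For part 2 we may assume that $s=\tau/\tau_*$ is large. With $L=\lceil s^{1/6}/\tau\rceil$, Proposition 2.2 gives
$$\tau\chi\ge(1-Cs^{-5/16})(1-e^{-s^{1/6}})\ge1-Cs^{-1/4}.\qquad\square$$

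### 2.1 Removing one spin

The next lemma holds on any finite set of sites, for any symmetric nonnegative variance matrix $A$ with zero diagonal and row sums at most $1$. Fix a site $x$ and put
$$w=(\sqrt{A_{xy}}\,\sigma_y)_{y\ne x},\qquad g=(g_{xy})_{y\ne x},$$
so that $|w|\le1$ in Euclidean norm. We write $\mathbb E_g$ for expectation over $g$ only, and $\langle\cdot\rangle_-$ for the Gibbs average with the site $x$ removed. For a set $B$ of sites, $\langle\cdot\rangle_B$ is the Gibbs average conditioned on the spins $\sigma_B$.

**Lemma 2.3.** *Let $x\notin B$, and let $F$ be a deterministic function of the spins other than $\sigma_x$. Put $v=\langle Fw\rangle_B$ and $\mathcal D=\mathbb E\big\langle|v|^2-\langle\sigma_xF\rangle_B^2\big\rangle$. Then*
$$\mathcal D\ge c\,\mathbb E\langle(v\cdot w)^2\rangle. \tag{2.1}$$
*If $B=\emptyset$, then also*
$$\mathcal D\ge c\,\mathbb E\big|\langle F\,w^{\otimes3}\rangle_-\big|^2 . \tag{2.2}$$

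*Proof.* Condition on all couplings except $g$, and fix $\sigma_B$. Let $\mu$ be the Gibbs measure without $x$, and let $\mu_B$ be its conditional law given $\sigma_B$. Set
$$f=\mu_B(F\sinh g\cdot w),\qquad Z_1=\mu_B(\cosh g\cdot w),\qquad Z_2=\mu(\cosh g\cdot w).$$
Then $\langle\sigma_xF\rangle_B=f/Z_1$ and $v=\nabla f/Z_1$. The Gibbs probability of $\sigma_B$ is $\mu(\sigma_B)Z_1/Z_2$. Hence $\mathcal D$ is the average, over the remaining couplings and over $\sigma_B\sim\mu$, of
$$\mathcal D_0=\int(|\nabla f|^2-f^2)\,d\rho,$$
where $\rho$ has density $1/(Z_1Z_2)$ with respect to the standard Gaussian law. The functions $Z_1$, $Z_2$ and $\cosh g\cdot w$ are at least $1$, and each of their Gaussian moments is bounded by a constant.

The function $V=\log(Z_1Z_2)$ is even and convex. Moreover $\nabla^2V\succeq K$, where $K=\nabla^2\log Z_1$ is the covariance matrix of $\sigma_xw$ under $\langle\cdot\rangle_B$. In particular $0\preceq K\preceq I$.

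Let $\mathcal L=\Delta-(g+\nabla V)\cdot\nabla$. For $\psi\in C_c^\infty$, integration by parts gives
$$\int(\mathcal L\psi)^2d\rho=\int\big(|\nabla^2\psi|^2+|\nabla\psi|^2+\nabla\psi\cdot\nabla^2V\,\nabla\psi\big)d\rho .$$
The functions $\mathcal L\psi$ are dense among the mean-zero elements of $L^2(\rho)$; see [6]. Since $f$ is odd, it has mean zero. Therefore
$$\int f^2d\rho=\sup_\psi\int\big(2\nabla f\cdot\nabla\psi-(\mathcal L\psi)^2\big)d\rho,$$
or equivalently
$$\mathcal D_0=\inf_\psi\int\big(|\nabla f-\nabla\psi|^2+|\nabla^2\psi|^2+\nabla\psi\cdot\nabla^2V\,\nabla\psi\big)d\rho .$$
By [3], $\rho$ satisfies the Poincaré inequality with constant $1$. So $\int|\nabla^2\psi|^2d\rho\ge\int|\nabla\psi-\xi|^2d\rho$, where $\xi$ is the mean of $\nabla\psi$. Using $K\preceq I$, we get
$$\mathcal D_0\ge c\inf_\xi\int\big(|\nabla f-\xi|^2+\xi\cdot K\xi\big)d\rho,$$
where the infimum is over constant vectors.

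The variance $\xi\cdot K\xi$ is at least the mean conditional variance given all spins other than $\sigma_x$. This gives
$$\xi\cdot K\xi\ge Z_1^{-1}\mu_B\big((\xi\cdot w)^2/\cosh g\cdot w\big).$$
By Jensen's inequality, $\mathbb E_g(Z_1^2Z_2\cosh g\cdot w)^{-1}\ge c$ for each $w$. Thus, for some $\xi$,
$$\mathcal D_0\ge c\int|\nabla f-\xi|^2d\rho+c\,\mu_B\big((\xi\cdot w)^2\big). \tag{2.3}$$

The contribution of $\sigma_B$ to $\mathbb E\langle(v\cdot w)^2\rangle$ is $\int\langle(\nabla f\cdot w)^2\rangle_B\,d\rho$. This is at most
$$2\int|\nabla f-\xi|^2d\rho+2\,\mathbb E_g\,\mu_B\big((\xi\cdot w)^2\cosh g\cdot w\big)\le C\mathcal D_0,$$
which proves (2.1).

For (2.2), let $T$ be the projection of $\nabla f$ on the second Wiener chaos in $g$. Gaussian hypercontractivity gives $\mathbb E_g|T|^2Z_1Z_2\le C\mathbb E_g|T|^2$. By Cauchy–Schwarz and (2.3),
$$\mathbb E_g|T|^2=\mathbb E_g(\nabla f-\xi)\cdot T\le C\big(\mathcal D_0\,\mathbb E_g|T|^2\big)^{1/2}.$$
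Finally, $\mathbb E_g|T|^2=\frac12|\mathbb E_g\nabla^3f|^2=\frac12e^{|w|^2}|\mu(Fw^{\otimes3})|^2$. $\square$

We record three consequences. With $B=\emptyset$, the inequality $\mathcal D\ge0$ reads
$$\mathbb E\langle\sigma_xF\rangle^2\le\sum_yA_{xy}\,\mathbb E\langle\sigma_yF\rangle^2. \tag{2.4}$$

Next, return to the torus and let $Y_x=\sum_yA_{xy}\Gamma_{y0}\sigma_y$. Then
$$\kappa(x)\ge c\,\mathbb E\langle Y_x^2\rangle\ge0\qquad(x\in\mathbb T). \tag{2.5}$$
For $x\ne0$ this is (2.1) with $F=\sigma_0$ and $B=\emptyset$. For $x=0$ it follows from $\kappa(0)=AG(0)$ and Cauchy–Schwarz. In particular, $\sum_x\kappa(x)\le1$.

Finally, let $m_B(x)=\mathbb E\big\langle\langle\sigma_x\rangle_B^2\big\rangle\in[0,1]$. Take $F=1$ in (2.1). Then $\langle(v\cdot w)^2\rangle_B\ge|v|^4$ and $\mathbb E\langle|v|^2\rangle=Am_B(x)$. Hence, for some $c_0\in(0,1]$,
$$m_B(x)\le Am_B(x)-c_0\big(Am_B(x)\big)^2\qquad(x\notin B). \tag{2.6}$$

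### 2.2 The upper bound

Let $F$ be a function of the disorder and of $\sigma_B$. Since $\langle\sigma_0F\rangle=\langle\langle\sigma_0\rangle_BF\rangle$, Cauchy–Schwarz gives
$$\big(\mathbb E\langle\sigma_0F\rangle\big)^2\le m_B(0)\,\mathbb E\langle F^2\rangle. \tag{2.7}$$
We apply this with two choices of $B$.

*Proof of Proposition 2.1.*

**Step 1: a random set.** Let $B$ contain each site independently with probability $\varepsilon$. Let $\bar m$ be the average of $m_B(x)$ over $B$, which does not depend on $x$. The right side of (2.6) is nonnegative at every site. Averaging and using Jensen's inequality, we get
$$\bar m\le\varepsilon+t\bar m-c_0t^2\bar m^2.$$
Hence $\bar m\le C\sqrt\varepsilon$.

Take $F=\sum_{z\in B}\Gamma_{z0}\sigma_z$. After averaging over $B$, the quantity $\mathbb E\langle\sigma_0F\rangle$ equals $\varepsilon\chi$, and $\mathbb E\langle F^2\rangle$ is at most
$$\varepsilon^2\,\mathbb E\Big\langle\Big(\sum_z\Gamma_{z0}\sigma_z\Big)^2\Big\rangle+\varepsilon\chi\le C\varepsilon^2N+\varepsilon\chi .$$
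Here we used $\sum_xY_x=t\sum_z\Gamma_{z0}\sigma_z$, Cauchy–Schwarz and (2.5). The averaged form of (2.7) now gives
$$\chi^2\le C\sqrt\varepsilon\,N+C\chi/\sqrt\varepsilon.$$
The choice $\varepsilon=N^{-2/3}$ yields
$$\chi\le CN^{1/3}. \tag{2.8}$$

**Step 2: the exterior of a ball.** Let $8W\le r\le n/2$ and $B=\{y:|y|\ge r/2\}$. We claim that
$$m_B(0)\le CW^2/r^2. \tag{2.9}$$
Put $\zeta(y)=1-4\|y\|_2^2/r^2$, and let $x$ maximize $\zeta^2m_B$ on the Euclidean ball $\{\zeta>0\}$. This ball is disjoint from $B$. If $\zeta(x)\le C_1W/r$, the claim follows.

Otherwise, for a large constant $C_1$, we have $|\zeta(y)-\zeta(x)|\le CW/r\le\zeta(x)/2$ whenever $|y-x|\le W$. For these $y$, maximality gives $m_B(y)\le m_B(x)\zeta(x)^2/\zeta(y)^2$. Expand to second order. The linear term in $y-x$ cancels by the symmetry of $S$, so
$$Am_B(x)\le m_B(x)\Big(1+\frac{CW^2}{r^2\zeta(x)^2}\Big).$$
By (2.6), $Am_B(x)\ge m_B(x)$, and therefore $c_0m_B(x)^2\le Am_B(x)-m_B(x)$. Combining the two bounds gives $\zeta(x)^2m_B(x)\le CW^2/r^2$, which proves (2.9).

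**Step 3: annuli.** Let $\vartheta$ be a smooth function on the torus with $0\le\vartheta\le1$, $\vartheta(0)=0$, $\vartheta=1$ on $\{|x|\ge r\}$, and second derivatives of order $r^{-2}$. Then $A\vartheta-\vartheta\le CW^2/r^2$, so
$$\sum_{|x|\ge r}\kappa(x)\le\sum_x\vartheta(x)\kappa(x)=\sum_x(A\vartheta-\vartheta)(x)G(x)\le\frac{CW^2}{r^2}\chi .$$

Let $Q_r=\{r\le|x|<2r\}$ and $F=\sum_{x\in Q_r}Y_x$. This function involves only spins in the set $B$ of Step 2. It satisfies
$$\mathbb E\langle\sigma_0F\rangle=\sum_{Q_r}AG\ge\sum_{Q_r}G,\qquad\mathbb E\langle F^2\rangle\le C|Q_r|\sum_{Q_r}\kappa\le CW^2r^{d-2}\chi .$$
By (2.7) and (2.9), $\sum_{Q_r}G\le CW^2r^{d/2-2}\sqrt\chi$. Since $d<4$, summing over dyadic scales gives
$$\sum_{|x|\ge r}G(x)\le CW^2r^{d/2-2}\sqrt\chi . \tag{2.10}$$

**Step 4: conclusion.** Let $r=8W^{6/(6-d)}$, and let $C_2$ be a large constant. If $n<C_2r$, then $N^{1/3}\le CW^{2d/(6-d)}$, and (2.8) finishes the proof.

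Otherwise take $L=\lceil C_2r^2/W^2\rceil$. By (1.1), (1.2) and $\kappa\ge0$,
$$\sum_{|x|<r}G(x)\le L+Cr^dp_L\,\chi\le L+\chi/2 .$$
Adding (2.10), we find
$$\chi\le C\big(r^2/W^2+W^4r^{d-4}\big)\le CW^{2d/(6-d)}.$$
Together with (2.8), this proves the proposition. $\square$

### 2.3 Sums over self-avoiding paths

From now on $L$ is fixed, and we assume that $\gamma=L^3p_L$ is smaller than a small absolute constant. Proposition 2.2 is trivial otherwise. Put
$$\omega=\gamma L^{-3/2},\qquad U=\sum_{\ell=1}^LA^\ell.$$
Since $d\le3$,
$$p_\ell\le\gamma(L\ell)^{-3/2}\quad(1\le\ell\le L),\qquad U\le C\omega\le C\gamma/L. \tag{2.11}$$

We will use the majorant
$$M(x)=\gamma^{1/3}\sum_{\ell}(\ell/L)^{1/3}\,p_\ell^{2/3}\,e^{-|x|/(W\sqrt\ell)},$$
where $\ell$ runs over those of the numbers $L,L/2,L/4,\dots$ that are at least $1$. Clearly $M(y)\le CM(x)$ for $|x-y|\le W$. By (1.2), for integers $1\le\ell\le L$,
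$$A^\ell(x)^{1/3}\le C\gamma^{-1/6}(L/\ell)^{1/6}M(x)^{1/2}. \tag{2.12}$$
Writing $A^\ell=(A^\ell)^{1/3}(A^\ell)^{2/3}$ and using (2.11) and (2.12), we get $U\le CM$.

We also have
$$\sum_xM\le CL,\qquad\sum_x\sqrt M\le CL^2\gamma^{-1/2},\qquad\sum_xM^2\le C\gamma/L. \tag{2.13}$$
The first two bounds follow term by term from (1.2) and $p_\ell\ge p_L$. For the third, the $\ell^2$ norm of $M$ is at most
$$C\gamma^{1/3}\sum_\ell(\ell/L)^{1/3}p_\ell^{1/6}\le C\gamma^{1/3}p_L^{1/6}\sum_\ell(\ell/L)^{1/12}\le C(\gamma/L)^{1/2}.$$

Let $P_\ell(x,y)$ be the sum of $\prod_{e\in\lambda}J_e$ over self-avoiding paths $\lambda$ from $x$ to $y$ of length less than $\ell$. Thus $P_0=0$, and $P_\ell(x,x)=1$ for $\ell\ge1$. We abbreviate $P_\ell(x)=P_\ell(x,0)$ and $P=P_L$. Distinct paths are orthogonal, so
$$\mathbb EP(x)^2\le\sum_{j<L}A^j(x)\le\delta_0(x)+U(x).$$
Every monomial in the couplings has nonnegative expectation. The bounds below therefore remain valid if any factor is restricted to a subset of its paths.

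**Lemma 2.4.** *If $x,y,0$ are distinct, then*
$$\mathbb EP(x)^4\le CM(x)^2,\qquad\mathbb E\big[P(x,y)P(x)P(y)\big]\le C\frac\gamma L\big(M(x)+M(y)\big).$$

*Proof.* Each expectation is a sum over systems of four or three paths $\lambda_a$ in which every lattice edge is used an even number of times.

**Skeletons.** Mark the endpoints of the paths, and every vertex visited by at least three paths. An unmarked vertex that is visited lies on exactly two paths, and these use the same two edges there. Cut the paths at the marked vertices. Each resulting segment is either shared by exactly two paths, or is a single edge used by all four. In the second case, regard it as two parallel segments, one shared by paths $1,2$ and one by paths $3,4$.

The marked vertices and the segments form a connected multigraph with degrees at most $4$. We call it the *skeleton*. We record in it which two paths use each edge, and which vertices are the endpoints. The other vertices are called *free*.

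A skeleton with $k$ edges has at least $k/2$ vertices, so at most $k/2+1$ edges lie outside a spanning tree. It is specified by a plane tree, the number of remaining half-edges at each vertex, a pairing of those half-edges, and the labels. Hence there are at most $C^kk^{k/2}$ such skeletons.

**The weight of a skeleton.** Fix a skeleton and the lengths $\alpha_e\ge1$ of its edges. These satisfy $\sum_e\alpha_e\le2L$. Summing over the interior vertices of the segments bounds the contribution by
$$3^k\sum_{\text{free vertices}}\ \prod_aF_a,\qquad F_a=\prod_{e=\{u,u'\}\in\lambda_a}A^{\alpha_e}(u-u')^{1/2},$$
where the last product is over skeleton edges. The factor $3^k$ accounts for Gaussian fourth moments.

Every free vertex is an argument of at least three of the $F_a$. By Finner's generalized Hölder inequality [9], the sum is at most $\prod_a\|F_a\|_3$, each norm being taken over the free vertices of $\lambda_a$. (If a vertex lies on four paths, first take the supremum over it in one factor.) Suppose that $\lambda_a$ has length $\ell_a$ and endpoints $x_a,y_a$. Then
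$$\|F_a\|_3^3\le A^{\ell_a}(x_a-y_a)\prod_{e\in\lambda_a}(Cp_{\alpha_e})^{1/2}.$$
Each skeleton edge belongs to two paths. By (2.11), the contribution is thus at most
$$(C\gamma^{1/3})^k\prod_e\frac1L\Big(\frac L{\alpha_e}\Big)^{1/2}\ \prod_aA^{\ell_a}(x_a-y_a)^{1/3}. \tag{2.14}$$

To sum over the lengths, suppose that $0\le s_e\le\frac5{12}$ and $\sum_es_e\le1$. Inserting the factor $e^{2k-k\sum\alpha_e/L}\ge1$ gives
$$\sum_{(\alpha_e)}\prod_e\frac1L\Big(\frac L{\alpha_e}\Big)^{1/2+s_e}\le e^{2k}\prod_e\int_0^\infty u^{-1/2-s_e}e^{-ku}\,du\le C^kk^{-k/2}. \tag{2.15}$$
This cancels the number of skeletons up to a factor $C^k$.

**Four paths.** Here $k\ge2$. Apply (2.12) to each path in (2.14). Bound $(L/\ell_a)^{1/6}$ by $(L/\alpha_e)^{1/6}$ for one edge $e$ of that path. Then (2.15) applies with $s_e\le\frac13$, and
$$\mathbb EP(x)^4\le C\gamma^{-2/3}M(x)^2\sum_{k\ge2}(C\gamma^{1/3})^k\le CM(x)^2 .$$

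**Three paths.** Again $k\ge2$. If $k=2$, one path is the concatenation of the other two. These systems contribute at most
$$U(x-y)U(x)+U(x-y)U(y)+U(x)U(y)\le C\omega\big(M(x)+M(y)\big).$$

If $k\ge3$, the path $\lambda_0$ from $x$ to $y$ has at least two segments. Indeed, if it had only one there would be no free vertex, and the three paths would have at most five segments in total, contradicting $2k\ge 6$. Let $e,e'$ be two segments of $\lambda_0$. By (2.11),
$$A^{\ell_0}(x-y)^{1/3}\le C\gamma^{1/3}L^{-1}(L/\alpha_e)^{1/4}(L/\alpha_{e'})^{1/4}.$$
Treat the other two paths by (2.12), as before. Then (2.15) applies, because every exponent is at most $\frac14+\frac16=\frac5{12}$. These systems contribute at most
$$CL^{-1}\sqrt{M(x)M(y)}\sum_{k\ge3}(C\gamma^{1/3})^k\le C\frac\gamma L\sqrt{M(x)M(y)}.\qquad\square$$

### 2.4 The lower bound

We first bound the errors made by linearizing in the couplings at one site. For $x\ne0$, with $g$ and $w$ as in Section 2.1, set
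$$a=\Gamma_{x0},\qquad v=\langle\sigma_0w\rangle,\qquad b=\langle\sigma_xw\rangle,\qquad\bar v=\mathbb E_gv .$$
Differentiation in $g$ gives $\nabla a=v-ab$. The matrix $K=\nabla b$ satisfies $0\preceq K\preceq\langle ww^{T}\rangle\preceq I$. Define
$$\eta(x)^2=\mathbb E|v-\bar v|^2+\mathbb E\,a^2|b|^2,\qquad\eta(0)=0 .$$

**Lemma 2.5.** *We have $A(\eta^2)\le Cp_L$ at every site.*

*Proof.* Let $\phi_y=\sum_zA_{yz}\sigma^1_z\sigma^2_z$ be the local overlap of two replicas.

**The fourth moment of the local overlap.** Remove the site $0$, and let $m_j=\mathbb E\langle\phi_0^j\rangle_-$. Put $h(0)=0$, and for $z\neq0$ put
$$h(z)=\mathbb E\langle\phi_0^3\,\sigma_z^1\sigma_z^2\rangle_-=\sum_{i,j,k}A_{0i}A_{0j}A_{0k}\,\mathbb E\langle\sigma_i\sigma_j\sigma_k\sigma_z\rangle_-^2\ge0 .$$
By (2.2) with $F=\sigma_z$, we have $h\le C\kappa$, so $\sum_zh(z)\le C$.

The terms with $z\in\{i,j,k\}$ contribute at most $3m_2A(z)$. To the other terms we apply (2.4) at the site $z$, in the system without $0$. This gives $h\le3m_2A+Ah$. Iterating $L$ times,
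$$m_4=Ah(0)\le3m_2\,AU(0)+A^{L+1}h(0)\le C\omega\sqrt{m_4}+Cp_L .$$
Since $\omega^2=\gamma p_L$, we conclude that $m_4\le Cp_L$.

Now fix any site $x$, and let $\langle\cdot\rangle_-$ refer to its removal. The pair of replicas has relative density
$$\cosh(g\cdot w^1)\cosh(g\cdot w^2)/Z^2,\qquad Z=\langle\cosh g\cdot w\rangle_-\ge1,$$
with respect to $\langle\cdot\rangle_-$. The $\mathbb E_g$-average of this density lies between two positive constants. So $\mathbb E\langle\cdot\rangle$ and $\mathbb E\langle\cdot\rangle_-$ are comparable on nonnegative deterministic functions of the other spins.

Let $\phi_y'$ be $\phi_y$ with the term $z=x$ deleted. The deleted term is at most $Cp_1\le C\omega$ in absolute value. By comparability and translation invariance,
$$\mathbb E\langle(\phi'_y)^4\rangle_-\le Cp_L\qquad\text{for all }y. \tag{2.16}$$
Note that $\phi_x'=\phi_x=w^1\cdot w^2$.

**The linearization error.** Consider the vector-valued functions
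$$F=(\sqrt{A_{yz}}\,\sigma_z)_{z\ne x},\qquad\mathbf f=\langle F\sinh g\cdot w\rangle_-,\qquad\mathbf a=\mathbf f/Z,\qquad\mathbf v=\nabla\mathbf f/Z.$$
By translation invariance,
$$A(\eta^2)(x-y)=\mathbb E|\mathbf v-\mathbb E_g\mathbf v|^2+\mathbb E|\mathbf a|^2|b|^2 .$$

Since $\mathbf f$ is odd in $g$, the Gaussian Poincaré inequality applied to $\mathbf f$ and to $|\mathbf f|^2$ gives $\mathbb E|\mathbf f|^4\le25\,\mathbb E|\nabla\mathbf f|^4$. Also
$$|\nabla\mathbf f|^2=\big\langle\phi_y'\phi_x\cosh(g\cdot w^1)\cosh(g\cdot w^2)\big\rangle_- .$$
By Jensen's inequality and (2.16), $\mathbb E|\nabla\mathbf f|^4\le Cp_L$. Hence $\mathbb E|\mathbf a|^4+\mathbb E|\mathbf v|^4\le Cp_L$. Taking $y=x$ gives $\mathbb E|b|^4\le Cp_L$ as well.

Finally, $\nabla\mathbf v=\nabla^2\mathbf f/Z-\mathbf v\otimes b$, and
$$\mathbb E|\nabla^2\mathbf f|^2=e^t\,\mathbb E\langle\phi_y'\phi_x^2\sinh\phi_x\rangle_-\le Cp_L .$$
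The Poincaré inequality for $\mathbf v$ and Cauchy–Schwarz complete the proof. $\square$

*Proof of Proposition 2.2.* We may assume that $\chi\le L$, since otherwise there is nothing to prove. For $0\le\ell\le L$, let $h_\ell(x)=\mathbb E[\Gamma_{x0}P_\ell(x)]$. Define errors $e_\ell$ by $h_\ell=\delta_0+Ah_{\ell-1}-e_\ell$. Then
$$h_L=\sum_{j<L}A^j(\delta_0-e_{L-j}). \tag{2.17}$$
We also put
$$\Delta_{xy}=\Gamma_{xy}-P(x,y),\qquad D=\sum_xA^2(x)\,\mathbb E\Delta_{x0}^2,\qquad\theta=\gamma/L+\sqrt D .$$

**Step 1: the error at one site.** We show that, for $1\le\ell\le L$,
$$|e_\ell(x)|\le C\big(\sqrt{\kappa(x)}+\eta(x)\big)\sqrt{\theta M(x)+\omega\,\delta_0(x)} . \tag{2.18}$$
At $x=0$ we have $e_\ell(0)=Ah_{\ell-1}(0)$. Then (2.18) follows from Cauchy–Schwarz, $\kappa(0)=AG(0)$ and (2.11).

Let $x\ne0$. Write $P^x(y)$ for the part of $P_{\ell-1}(y)$ coming from paths that avoid $x$, and set
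$$u=\big(\sqrt{A_{xy}}\,P^x(y)\big)_{y\ne x},\qquad u'=\big(\sqrt{A_{xy}}\,(P_{\ell-1}(y)-P^x(y))\big)_{y\ne x}.$$
Then $P_\ell(x)=g\cdot u$, and $u$ does not depend on $g$. Moreover $\mathbb E_gu'=0$, and
$$\mathbb E|u'|^2\le\sum_yA_{xy}U(y-x)U(x)\le C\omega M(x).$$
Gaussian integration by parts gives $h_\ell(x)=\mathbb E(v-ab)\cdot u$, while $Ah_{\ell-1}(x)=\mathbb E\,v\cdot(u+u')$. Therefore
$$e_\ell(x)=\mathbb E(v-\bar v)\cdot u'+\mathbb E\,a\,(b\cdot u).$$
The first term is at most $C\eta(x)\sqrt{\omega M(x)}$ in absolute value, and $\omega\le\theta$.

For the second term, write $a=g\cdot\bar v+a'$. Both $a'$ and $b$ are odd in $g$. The Poincaré inequality gives
$$\mathbb E(a')^2\le2\eta(x)^2,\qquad\mathbb E(b\cdot u)^2\le\mathbb E|Ku|^2\le\mathbb E\,u\cdot Ku .$$
Integration by parts gives $\mathbb E(g\cdot\bar v)(b\cdot u)=\mathbb E\,\bar v\cdot Ku$. Since $v\cdot w=Y_x$, (2.5) implies
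$$\mathbb E\,\bar v\cdot K\bar v\le2\,\mathbb E\langle Y_x^2\rangle+2\eta(x)^2\le C\kappa(x)+2\eta(x)^2.$$
By Cauchy–Schwarz, it remains to prove that $\mathbb E\,u\cdot Ku\le C\theta M(x)$.

We have
$$\mathbb E\,u\cdot Ku\le\sum_{y,y'}A_{xy}A_{xy'}\,\mathbb E\big[(P(y,y')+\Delta_{yy'})P^x(y)P^x(y')\big].$$
First consider the terms containing $P(y,y')$.

- Those with $y,y',0$ distinct sum to at most $C(\gamma/L)M(x)$, by Lemma 2.4.
- Those with $y=y'$ sum to at most $Cp_1(A+AU)(x)\le C\omega M(x)$.
- Those with exactly one of $y,y'$ equal to $0$ sum to at most $2A(x)\,AU(x)\le C\omega M(x)$.

By Hölder's inequality, Cauchy–Schwarz in $(y,y')$ and Lemma 2.4, the terms containing $\Delta_{yy'}$ sum to at most
$$\sqrt D\,\sum_yA_{xy}\big(\mathbb EP(y)^4\big)^{1/2}\le C\sqrt D\,M(x).$$
This proves (2.18).

**Step 2: a self-consistent bound on $D$.** We have $\mathbb E\Delta_{x0}^2=G(x)-2h_L(x)+\mathbb EP(x)^2$. Insert (1.1), (2.17) and the bound $\mathbb EP^2\le\sum_{j<L}A^j\delta_0$. The terms $A^j\delta_0$ cancel, leaving
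$$\mathbb E\Delta_{\cdot\,0}^2\le A^LG+\sum_{j<L}A^j\big(2|e_{L-j}|-\kappa\big).$$
By (2.18) and Young's inequality, $2|e_\ell|-\kappa\le C(\eta^2+\theta M+\omega\delta_0)$.

Apply $A^2$ and evaluate at $0$. We have $\sum_{j<L}A^{j+2}=AU\le C\min(M,\omega)$. Lemma 2.5, (2.13) and the assumption $\chi\le L$ then give
$$D\le C\Big(p_L\chi+Lp_L+\theta\sum_xM(x)^2+\omega^2\Big)\le C\frac\gamma{L^2}+C\frac\gamma L\sqrt D .$$
Hence $D\le C\gamma/L^2$, and so $\theta\le C\sqrt\gamma/L$.

**Step 3: the total error.** Recall that $M$ changes by a bounded factor over distance $W$, and that $t\ge\frac12$. By Lemma 2.5 and (2.13),
$$\sum_x\eta\sqrt M\le C\sum_x\sqrt{A(\eta^2)}\,\sqrt M\le C\sqrt{p_L}\,L^2\gamma^{-1/2}=C\sqrt L .$$
Also $\sum_x\sqrt{\kappa M}\le C\sqrt L$, by Cauchy–Schwarz, $\sum_x\kappa\le1$ and (2.13). Summing (2.18) over $x$, we obtain
$$\sum_x|e_\ell(x)|\le C\sqrt{\theta L}+C\sqrt\omega\le C\gamma^{1/4}.$$

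Let $s_L=\sum_{j<L}t^j$. By (2.17), $\sum_xh_L(x)\ge(1-C\gamma^{1/4})s_L$. On the other hand, Cauchy–Schwarz gives
$$\Big(\sum_xh_L(x)\Big)^2\le\chi\sum_x\mathbb EP(x)^2\le\chi\,s_L .$$
The proposition follows. $\square$

## References

[1] M. Aizenman and D. J. Barsky. Sharpness of the phase transition in percolation models. *Comm. Math. Phys.* 108:489–526, 1987.

[2] M. Aizenman, J. L. Lebowitz and D. Ruelle. Some rigorous results on the Sherrington–Kirkpatrick spin glass model. *Comm. Math. Phys.* 112:3–20, 1987.

[3] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22:366–389, 1976.

[4] W.-K. Chen and W.-K. Lam. Order of fluctuations of the free energy in the SK model at critical temperature. *ALEA* 16:809–816, 2019.

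[5] E. W. Collins-Woodfin and H. G. Le. Order of fluctuations of the free energy in the positive semi-definite MSK model at critical temperature. arXiv:2501.11732.

[6] D. Cordero-Erausquin, M. Fradelizi and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* 214:410–427, 2004.

[7] H. Du and B. Huang. Fluctuations of the Sherrington–Kirkpatrick free energy at critical temperature. arXiv:2607.02172.

[8] H. Du and B. Huang. Overlap distribution of the critical Sherrington–Kirkpatrick model. arXiv:2608.08752.

[9] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20:1893–1901, 1992.

[10] S. Franz and F. L. Toninelli. Kac limit for finite-range spin glasses. *Phys. Rev. Lett.* 92:030602, 2004.

[11] J. Fröhlich and B. Zegarliński. The high-temperature phase of long-range spin glasses. *Comm. Math. Phys.* 110:121–155, 1987.

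[12] A. B. Harris, T. C. Lubensky and J.-H. Chen. Critical properties of spin-glasses. *Phys. Rev. Lett.* 36:415–418, 1976.

[13] S. B. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*, 2017.

[14] D.-Z. Liu and G. Zou. Edge statistics for random band matrices. arXiv:2401.00492.

[15] M. Mézard and A. Montanari. Reconstruction on trees and spin glass transition. *J. Stat. Phys.* 124:1317–1350, 2006.

[16] Y. R. Pei. Towards the spin-glass transition in finite dimensions via blue percolation. arXiv:2609.22301.

[17] S. Sodin. The spectral edge of some random band matrices. *Ann. of Math.* 172:2223–2251, 2010.

[18] M. Talagrand. *Mean Field Models for Spin Glasses, Volume II.* Springer, 2011.

[19] The Edwards–Anderson model in large dimension. arXiv:2612.39737.
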